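\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\ps}{p^{\star}}

\title{``Guess Who?'' by Counting: A Short Proof of Nica's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ``Guess Who?'' two players race to identify a hidden character by yes/no questions. Nica found an optimal strategy and the exact winning probability when the characters are uniformly random, every split of the candidates is allowed, and the first player to reach a single candidate wins. We give a short proof of this theorem. The winning probability is expressed as a count of lattice points in a rectangle. All bids are then compared at once, using the subadditivity of $\max(x,0)$ and of the indicator of $x>0$.
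\end{abstract}

\section{Introduction}

In the board game ``Guess Who?'' each of two players hides a character and tries to identify the one hidden by the other. The players alternate in asking yes/no questions, and each truthful answer shrinks the asker's pool of candidates. Whoever first gets down to one candidate is the winner. We work in the model of Nica \cite{Nica}:
\begin{itemize}
\item The two hidden characters are independent, each is uniform on its pool, and both pool sizes are public.
\item A player with $n$ candidates may choose any $1\le b\le n-1$ and ask whether the hidden character lies in a given set of $b$ candidates. This is called a \textbf{bid} of $b$.
\end{itemize}
The purpose of this article is to give a simpler proof of the following solution of the game.

\begin{thm}[Nica {\cite[Theorem 1.1]{Nica}}]\label{thm:main}
Suppose that Player 1 is to move and has $n\ge2$ candidates, and that Player 2 has $m\ge2$. Let $\ps(n,m)$ be the probability that Player 1 wins under optimal play.
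\begin{itemize}
\item If $2^k<m\le 2^{k+1}<n$ for an integer $k\ge0$ (Player 1 is ``in the weeds''), then the bid $2^k$ is optimal and
\begin{equation}\label{eq:weeds}
\ps(n,m)=\frac{2^{k+1}}{n}-\frac23\cdot\frac{2^{2k+1}+1}{nm}.
\end{equation}
\item If $2^k<n\le 2^{k+1}$ and $m>2^k$ for an integer $k\ge0$ (Player 1 has ``the upper hand''), then the bid $\floor{n/2}$ is optimal and
\begin{equation}\label{eq:upper}
\ps(n,m)=1-\frac{2^k}{m}+\frac23\cdot\frac{2^{2k}+2}{nm}.
\end{equation}
\end{itemize}
\end{thm}

Section \ref{sec:model} derives the recurrence for $\ps$, Section \ref{sec:count} rewrites the two formulas as one count, and Section \ref{sec:proof} shows that this count solves the recurrence. No outside result is used, and the remarks are not needed for the proof.

\subsection{Earlier Work on Bold Play}

The classical study of when a player at a disadvantage should take risks is by Dubins and Savage \cite{DS}. For ``Guess Who?'', Nica \cite{Nica} found the formulas above with the help of a continuous version of the game. He then checked them against the recurrence in two lemmas with three cases each, according to the regions in which the current position and its two possible successors lie. Two of the six cases are empty, and each of the other four needs its own computation. The model, the recurrence, the two regions and the induction on $n+m$ used below are all his.

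Later, Cauwet and Teytaud \cite{CT} obtained risk-taking strategies by stochastic optimization. O'Neill \cite{ON} also derived an optimal strategy and winning probabilities for a formulation of the game, and Cushing et al.\ \cite{Cushing} treated the official rules as well as questions with three possible responses. We know these last two papers only from their abstracts. Our point of comparison is Nica's proof, the only proof of Theorem \ref{thm:main} of which we are aware.

\subsection{One Count for Both Regions}

The new observation is that both \eqref{eq:weeds} and \eqref{eq:upper} say
\[
nm\,\ps(n,m)=m-1+\#\{\text{upper hand positions }(i,j):\ 2\le i\le n,\ 2\le j\le m\},
\]
where the corner $(n,m)$ is counted three times if it is an upper hand position. See Figure \ref{fig:count}. Counting these positions by columns writes the winning probability as a sum of positive parts. Counting the remaining positions by rows does the same for the losing probability. In the recurrence these sums can be compared term by term, so we never need to know in which region a bid lands.

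The closest earlier idea is in Case II of \cite[Lemma 4.2]{Nica}, which treats one of the six cases through the convexity of a piecewise linear function. Decomposing such a function into positive parts is a standard device, familiar from the work of Hardy, Littlewood and P\'olya \cite{HLP}.

\begin{figure}[htbp]
\[
\begin{array}{r|cccccccc}
j=6&\bullet&\bullet&\bullet&\bullet&\bullet&\bullet&\bullet&\circ\\
5&\bullet&\bullet&\bullet&\bullet&\bullet&\bullet&\bullet&\circ\\
4&\bullet&\bullet&\bullet&\circ&\circ&\circ&\circ&\circ\\
3&\bullet&\bullet&\bullet&\circ&\circ&\circ&\circ&\circ\\
2&\bullet&\circ&\circ&\circ&\circ&\circ&\circ&\circ\\ \hline
i=&2&3&4&5&6&7&8&9
\end{array}
\]
\caption{\label{fig:count}The rectangle for $(n,m)=(9,6)$ has $21$ upper hand positions ($\bullet$), and its corner is in the weeds ($\circ$). Hence $\ps(9,6)=(5+21)/54$.}
\end{figure}

\section{The Model}\label{sec:model}

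\begin{defn}
A \textbf{position} is a pair of integers $(n,m)$ with $n\ge2$ and $m\ge1$. Here $n$ is the pool size of the player to move and $m$ is that of the opponent. If $m=1$, the player to move has already lost. Otherwise that player bids an integer $1\le b\le n-1$, and the opponent moves next, from $(m,b)$ with probability $b/n$ and from $(m,n-b)$ with probability $(n-b)/n$.

A position has \textbf{value} $p$ if the player to move can ensure a winning probability of at least $p$, and the opponent can hold that probability to at most $p$.
\end{defn}

\begin{prop}\label{prop:rec}
Every position has a value $\ps(n,m)$. We have $\ps(n,1)=0$ and, for $m\ge2$,
\begin{equation}\label{eq:rec}
\ps(n,m)=\max_{1\le b\le n-1}\left\{1-\frac bn\,\ps(m,b)-\frac{n-b}{n}\,\ps(m,n-b)\right\}.
\end{equation}
The optimal bids are those that attain the maximum.
\end{prop}

\begin{proof}
Use induction on $n+m$, the case $m=1$ being immediate. Both positions that can follow a bid $b$ have a smaller sum, so they have values. Once $b$ is bid, the player who bid it can therefore ensure the winning probability in braces, and the opponent can prevent anything higher. It remains only to choose the best $b$.
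\end{proof}

\subsection{The Two Regions}

\begin{defn}
For $i\ge2$, let $t_i$ be the largest power of two strictly below $i$. Thus $t_i=2^k$ when $2^k<i\le2^{k+1}$, and $t_2,t_3,t_4,t_5,\ldots=1,2,2,4,\ldots$ is nondecreasing. For $n,m\ge2$, we call $(n,m)$ an \textbf{upper hand} position if $m>t_n$, and we say that it is \textbf{in the weeds} if $n>2t_m$.
\end{defn}

These are the two cases of Theorem \ref{thm:main}, with $2^k=t_n$ for the upper hand and $2^k=t_m$ in the weeds. Exactly one of them holds. Indeed, a power of two is less than $i$ if and only if it is at most $t_i$. So the two conditions read $t_n\le t_m$ and $t_n\ge2t_m$, and for powers of two these are complementary.

\section{Counting Positions}\label{sec:count}

Write $x^+=\max(x,0)$, and let $[A]$ be $1$ if the statement $A$ is true and $0$ otherwise. The next two functions will turn out to be $nm$ times the probabilities of winning and of losing.

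\begin{defn}
For $n\ge2$, set
\begin{align}
V(n,m)&=(m-1)+\sum_{i=2}^{n}(m-t_i)^+ +2\,[m>t_n] &&(m\ge1),\label{eq:V}\\
L(n,m)&=(n-2)+\sum_{j=2}^{m}(n-2t_j)^+ +2\,[n>2t_m] &&(m\ge2).\label{eq:L}
\end{align}
\end{defn}

\begin{lem}\label{lem:count}
For $n,m\ge2$ we have $V(n,m)+L(n,m)=nm$.
\end{lem}

\begin{proof}
Consider the positions $(i,j)$ with $2\le i\le n$ and $2\le j\le m$. For each $i$, exactly $(m-t_i)^+$ of them are upper hand positions. For each $j$, exactly $(n-2t_j)^+$ of them are in the weeds. So the sums in \eqref{eq:V} and \eqref{eq:L} add up to $(n-1)(m-1)$. The two brackets add up to $1$, and the total is $(m-1)+(n-2)+(n-1)(m-1)+2=nm$.
\end{proof}

\begin{lem}\label{lem:closed}
For $n,m\ge2$, the ratio $V(n,m)/(nm)$ equals the right side of \eqref{eq:weeds} in the weeds, and the right side of \eqref{eq:upper} at upper hand positions.
\end{lem}

\begin{proof}
Let $S(a)=t_2+\dots+t_a$. The sequence $(t_i)$ takes the value $2^r$ exactly $2^r$ times, so if $t_a=2^k$ then
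\[
S(a)=\sum_{r=0}^{k-1}4^r+(a-2^k)2^k=2^ka-\tfrac13\bigl(2^{2k+1}+1\bigr).
\]
In the weeds, with $t_m=2^k$, every $n-2t_j$ in \eqref{eq:L} is positive. Hence $L(n,m)=nm-2S(m)$, and Lemma \ref{lem:count} gives
\[
V(n,m)=2S(m)=2^{k+1}m-\tfrac23\bigl(2^{2k+1}+1\bigr).
\]
At an upper hand position, with $t_n=2^k$, every $m-t_i$ in \eqref{eq:V} is positive. Hence
\[
V(n,m)=nm+1-S(n)=nm-2^kn+\tfrac23\bigl(2^{2k}+2\bigr).\qedhere
\]
\end{proof}

\begin{rem}
The same picture explains the log-periodic function $\ps_\infty$ of \cite[Section 3]{Nica}. For real $x>0$, let $t_x=2^k$ be the largest power of two strictly below $x$, now with $k\in\mathbb Z$, and put $I(x)=\int_0^x t_s\,ds=2^kx-\frac23 4^k$. The part of $(0,x]\times(0,y]$ covered by upper hand positions has area $2I(y)$ if $x>2t_y$, and area $xy-I(x)$ if $y>t_x$. Dividing by $xy$ gives Nica's two formulas for $\ps_\infty(x,y)$. Since $S(a)=I(a)-\frac13$, we recover the corrections $-\frac{2}{3nm}$ and $\frac{4}{3nm}$ that he first observed numerically.
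\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{lem}\label{lem:split}
For $n,m\ge2$ and $1\le b\le n-1$,
\[
V(m,b)+V(m,n-b)\ge L(n,m).
\]
Equality holds for $b=t_m$ if $(n,m)$ is in the weeds, and for $b=\floor{n/2}$ if $(n,m)$ is an upper hand position.
\end{lem}

\begin{proof}
For $2\le j\le m$ put $x_j=b-t_j$ and $y_j=n-b-t_j$, so that $x_j+y_j=n-2t_j$. Since $(b-1)+(n-b-1)=n-2$, the definitions \eqref{eq:V} and \eqref{eq:L} show that the left side minus the right side is
\begin{equation}\label{eq:gap}
\sum_{j=2}^{m}\Bigl(x_j^+ +y_j^+-(x_j+y_j)^+\Bigr)
+2\Bigl([x_m>0]+[y_m>0]-[x_m+y_m>0]\Bigr).
\end{equation}
The $j$-th summand is nonnegative, and it vanishes exactly when $x_jy_j\ge0$. The final term is nonnegative too, because $x_m+y_m>0$ forces $x_m>0$ or $y_m>0$. This proves the inequality.

In the weeds we have $n>2t_m$. The bid $b=t_m$ then makes all $x_j,y_j\ge0$ and $x_m=0$, so every term of \eqref{eq:gap} vanishes.

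At an upper hand position we have $n\le2t_m$. For $b=\floor{n/2}$ the integers $x_j$ and $y_j$ differ by at most one, so $x_jy_j\ge0$. Also $x_m\le y_m=\ceil{n/2}-t_m\le0$. Again every term vanishes.
\end{proof}

By Lemma \ref{lem:closed}, the following statement gives all of Theorem \ref{thm:main}.

\begin{thm}[Counting form of Theorem \ref{thm:main}]
For all $n\ge2$ and $m\ge1$ we have $\ps(n,m)=V(n,m)/(nm)$. The bid $t_m$ is optimal in the weeds, and the bid $\floor{n/2}$ is optimal at upper hand positions.
\end{thm}

\begin{proof}
Use induction on $n+m$. If $m=1$, then $V(n,1)=0=\ps(n,1)$, since every $t_i\ge1$. Let $m\ge2$. By the induction hypothesis, Lemma \ref{lem:split} and Lemma \ref{lem:count}, the expression in braces in \eqref{eq:rec} is
\[
1-\frac{V(m,b)+V(m,n-b)}{nm}\ \le\ 1-\frac{L(n,m)}{nm}\ =\ \frac{V(n,m)}{nm},
\]
with equality at the stated bid. Proposition \ref{prop:rec} completes the induction.
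\end{proof}

\begin{rem}
The proof shows that \eqref{eq:gap}, divided by $nm$, is exactly the winning probability given up by bidding $b$. By the symmetry between $b$ and $n-b$, take $b\le n/2$, so that $x_m\le y_m$. If the sum in \eqref{eq:gap} vanishes, then the final term vanishes precisely when $x_m\le0$. Hence \emph{a bid $b\le n/2$ is optimal if and only if $b\le t_m$ and none of $1,2,4,\dots,t_m$ lies strictly between $b$ and $n-b$.} This accounts for the ties noted in \cite[Remark 4.3]{Nica}.
\end{rem}

\begin{thebibliography}{9}

\bibitem{CT}
M.-L. Cauwet and O. Teytaud.
Surprising strategies obtained by stochastic optimization in partially observable games.
arXiv:1807.01877 (2018).

\bibitem{Cushing}
D. Cushing, S. Gipp, E. Levick, E. Rickinson and D. I. Stewart.
Optimal play in `Guess Who?'.
arXiv:2508.00799 (2025, revised 2026).

\bibitem{DS}
L. E. Dubins and L. J. Savage.
\emph{How to Gamble If You Must: Inequalities for Stochastic Processes}.
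McGraw-Hill, New York, 1965.

\bibitem{HLP}
G. H. Hardy, J. E. Littlewood and G. P\'olya.
Some simple inequalities satisfied by convex functions.
\emph{Messenger of Mathematics} \textbf{58} (1929), 145--152.

\bibitem{Nica}
M. Nica.
Optimal strategy in ``Guess Who?'': beyond binary search.
\emph{Probability in the Engineering and Informational Sciences} \textbf{30} (2016), 576--592.
Statement numbers refer to arXiv:1509.03327.

\bibitem{ON}
B. O'Neill.
Optimal guessing in `Guess Who'.
\emph{PLoS ONE} \textbf{16}(3) (2021), e0247361.

\end{thebibliography}

\end{document}
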